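# The Price of Consistency in Densification for Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Densification fills the empty bins of a one permutation hashing sketch by copying from the non-empty ones. [Mai et al., 2019] tied the locality sensitivity of the result to a property called consistency, and reduced the variance by spreading the copies more evenly. In this paper, we determine how evenly a consistent densification can spread its copies in the worst case. Fix $\delta>0$, let $k$ be large, and let $k^\delta\le m\le k^{1-\delta}$. Every consistent densification of $k$ bins has an input with $\Theta(m)$ non-empty bins on which the number of copies of some bin is $\Omega(\sqrt{k\log k})$ away from the average. With high probability, the routine of [Mai et al., 2019] matches this bound on all inputs at once.

Our lower bound extends to weighted families of permutations. It shows that the smallest $\varepsilon$-approximately $m$-restricted min-wise independent family on $n$ points has size $\Theta(m^2\log(2n/m)/\varepsilon^2)$, provided that $n$ and $1/\varepsilon$ are at most polynomial in $m$ and $\varepsilon$ is below a constant. In this range, the upper bounds of [Broder et al., 2000], including $O(n^2/\varepsilon^2)$, are therefore tight.

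## 1 INTRODUCTION

Documents, images and user histories are often stored as sparse sets and compared by their Jaccard similarity $J(A,B)=|A\cap B|/|A\cup B|$. Minwise hashing [Broder, 1997] replaces each set by a sketch with $k$ coordinates, in each of which two sketches agree with probability $J(A,B)$. This is the *LSH property*. One permutation hashing (OPH) [Li et al., 2012] is much cheaper: it permutes the universe once, cuts it into $k$ bins, and keeps the smallest element in each bin. Small sets leave bins empty. A *densification* restores the LSH property by filling each empty bin from a non-empty one.

The variance of the resulting estimate depends on how evenly the copies are spread. This was improved successively in [Shrivastava and Li, 2014a, Shrivastava and Li, 2014b, Shrivastava, 2017, Mai et al., 2019]. The last of these papers also identifies the constraint behind the LSH property: every empty bin chooses its source *consistently*. Later work improves the speed [Jia et al., 2021], or lowers the variance by rehashing inside the source bin [Li et al., 2019, Li and Li, 2021]. These variance analyses fix an input and average over the hash functions. In use, however, the hash functions are drawn once and then serve every input.

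We ask how balanced a single consistent densification can be on all inputs. Call the set $N$ of non-empty bins the *pattern*. For $x\in N$, let $\operatorname{load}(x,N)$ be the number of coordinates that end up with the value of bin $x$, including $x$ itself. Without consistency, copying in round robin keeps every load within 1 of $k/|N|$. Our main result is:

**Theorem 1.1.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds for all large $k$.*

1. *For every consistent densification and every integer $m\in[k^\delta,k^{1-\delta}]$, there are a pattern $N$ with $m/4\le|N|\le m$ and a bin $x\in N$ such that*
$$\big|\operatorname{load}(x,N)-k/|N|\big|\ge c\sqrt{k\ln k}.$$
2. *With probability at least $1-1/k$ over fully random hash functions, the routine of [Mai et al., 2019] keeps this deviation at most $10\sqrt{k\ln k}$ for all $N$ and all $x\in N$.*

### 1.1 OUR CONTRIBUTIONS

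A consistent densification amounts to $k$ linear orders on the bins, and most of our work concerns arbitrary families of orders. Take $k$ orders on $[n]$ with weights $w_i\ge0$ summing to one. Let $\operatorname{share}(x,N)$ be the weight of the orders in which $x$ is the first element of $N$.

**Theorem 1.2.** *For every integer $C\ge3$ there is $c>0$ such that the following holds for all large $m$. Let $n\ge m$, $k\le m^C$ and $L=\ln\min\{m,2n/m\}$. For any $k$ weighted orders on $[n]$, there are $N$ with $m/4\le|N|\le m$ and $x\in N$ such that*
$$\left|\operatorname{share}(x,N)-\frac1{|N|}\right|\ge c\min\left\{\frac1m,\sqrt{\frac Lk}\right\}.$$

A family is *$\varepsilon$-approximately $m$-restricted min-wise independent* if $\operatorname{share}(x,N)$ is within $\varepsilon/|N|$ of $1/|N|$ whenever $x\in N$ and $|N|\le m$ [Broder et al., 2000].

**Corollary 1.3.** *For every integer $C\ge 1$ there is $\varepsilon_1>0$ such that, for large $m$, $m\le n\le m^C$ and $m^{-C}\le\varepsilon\le\varepsilon_1$, the smallest such family has size*
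$$\Theta\big(m^2\ln(2n/m)/\varepsilon^2\big).$$
*This holds for both uniform and arbitrary weights, with constants depending on $C$.*

The upper bound in the corollary is from [Broder et al., 2000]. For $m=n$ and uniform weights, that paper gives the lower bound $n^2(1-\sqrt{8\varepsilon})$. The closest earlier work we know of is [Alon et al., 2007], which proves, for sufficiently large $n$, the lower bounds
$$\Omega\left(\frac{m\log n}{\varepsilon^2\log(1/\varepsilon)}\right)\quad\text{and}\quad\Omega\left(\frac{m^2\log n}{\varepsilon\log(1/\varepsilon)}\right).$$
Corollary 1.3 has the factors $m^2$ and $\varepsilon^{-2}$ together, and loses no logarithm. In terms of loads, the two earlier bounds correspond to deviations of about $\sqrt{k/m}$ and $m$ when $m\le\sqrt k$. At $m=k^{1/3}$ both are about $k^{1/3}$, while the true order is $\sqrt{k\log k}$. The tight bounds of [Pătraşcu and Thorup, 2016, Chen et al., 2026] concern a different resource, the degree of independence that guarantees min-wise behavior.

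### 1.2 PRELIMINARIES AND NOTATIONS

#### 1.2.1 Densification and Orders

A densification chooses, for each pattern $N\neq\emptyset$ and each $i\notin N$, a source in $N$. It is *consistent* if, whenever $i$ chooses $x$ from $N$ and $x\in N'\subseteq N$, it also chooses $x$ from $N'$. We regard the hash functions as fixed. If the choice also depends on the stored values, we fix one value for each bin.

For a bin $i$, list $i$ first, and then repeatedly list the bin that $i$ chooses among those not yet listed. By consistency, coordinate $i$ takes its value from the first element of $N$ in this order. So, with $n=k$ and $w_i=1/k$, we have $\operatorname{load}(x,N)=k\cdot\operatorname{share}(x,N)$.

#### 1.2.2 Loads and Variance

Let $N$ be the pattern of $A\cup B$, and let $a=|A\cup B|\ge2$. A coordinate matches exactly when the minimum of its source in $N$ comes from $A\cap B$ [Mai et al., 2019, Lemma 2.5]. Given $N$, these minima form a sample without replacement. Hence the fraction $\tilde J$ of matches satisfies
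$$\operatorname{Var}(\tilde J\mid N)=\frac{aJ(1-J)}{a-1}\left(\frac1{|N|}-\frac1a+\frac1{k^2}\sum_{x\in N}\Big(\operatorname{load}(x,N)-\frac k{|N|}\Big)^2\right).$$
The routine controls only the last sum. For fixed $N$ and independent uniform choices of sources, the mean of this sum is below $k$. By Theorem 1.1, every consistent routine has patterns on which it is $\Omega(k\log k)$.

#### 1.2.3 Standard Inequalities

For a vector $s$ of independent uniform signs, write $\chi_S(s)=\prod_{z\in S}s_z$ and $\hat F(S)=\mathrm E[\chi_SF]$. We use two facts about polynomials.

- **Bonami's inequality** [O'Donnell, 2014]. If $Q(s)$ has degree at most $r$, then $\|Q\|_p\le(p-1)^{r/2}\|Q\|_2$ for $p\ge2$, and $\|Q\|_2\le3^r\|Q\|_1$.
- **The Markov brothers' inequality.** If a univariate $Q$ has degree at most $\ell$, then $|Q'(0)|\le2\ell^2\max_{[0,1]}|Q|$.

### 1.3 IDEA OF THE LOWER BOUND

An item $x$ wins an order when the pattern avoids everything that precedes $x$. We draw one part of the pattern from random signs, which gives each order a sign. We choose the other part from many candidates, favoring those that precede $x$ mostly in negative orders. Choosing one of $R$ candidates gains $\sqrt{\ln R}$ standard deviations.

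Combining a random choice with a greedy one goes back to [Littlewood, 1930] and [Erdős and Spencer, 1972]. Gaining a logarithm from the outliers of a random test is an idea from [Radhakrishnan and Ta-Shma, 2000]. The difficulty here is that shares are not linear in the pattern. Extracting a multilinear term with a polynomial inequality, in the spirit of [Linial and Nisan, 1990], loses more than the logarithm we want to gain. We therefore use that step only to show that the orders overlap little. We then analyze the nonlinear expression directly, with an approximate integration by parts as in Stein's method.

## 2 STRUCTURE OF A BALANCED FAMILY

In this section we assume that all shares are nearly correct, and extract a well-behaved subfamily of orders.

### 2.1 FORMALIZATION

In the setting of Theorem 1.2, let $\varepsilon/m$ be the largest deviation of a share over all $N$ with $m/4\le|N|\le m$. All constants depend only on $C$, and $m$ is large.

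Let $\gamma>0$ be a small constant, to be chosen last. By discarding items, we may assume that $\rho=n/m$ lies in $[1,m^\gamma]$, while $\ln(2\rho)=\Omega(L)$. By adding orders of weight zero, we may assume that $k\ge m^2\ln(2\rho)$. It then suffices to prove
$$\varepsilon=\Omega\big(m\sqrt{\ln(2\rho)/k}\big).\tag{1}$$
We may assume that $\varepsilon\le m\sqrt{\ln(2\rho)/k}$ and that $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, since otherwise (1) holds.

We write $a\lesssim b$ for $a\le m^{O(\gamma)}b$, where the constant in the exponent does not depend on $\gamma$. Thus $\rho\lesssim1$, $\ln m\lesssim1$ and $\varepsilon\lesssim m/\sqrt k$. We choose $\gamma$ so small that each quantity below that is $\lesssim m^{-0.01}$ is $o(1)$.

We distinguish two cases:

- the *small case* $k\le m^{2.2}$, in which we set $j=1$;
- the *large case* $k>m^{2.2}$, in which we set $j=10C^2$.

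Take an item $x$ and a set $H$ of $\lceil m/4\rceil$ other items, and let $U=[n]\setminus(H\cup\{x\})$. The *prefix* $P_i$ is the set of items before $x$ in order $i$. Let $I=\{i:P_i\cap H=\emptyset\}$. From now on, the weight of a prefix means $\omega_i=mw_i$. For $S\subseteq U$, put
$$\Phi(S)=\sum_{i\in I}\omega_i\,\mathbb 1(P_i\cap S=\emptyset)=m\cdot\operatorname{share}(x,\{x\}\cup H\cup S).$$
With $G(a)=m/(1+|H|+a)$, we have
$$|\Phi(S)-G(|S|)|\le\varepsilon\qquad\text{for }|S|\le m/2.\tag{2}$$
Since $G\le4$ and $|G'|\le16/m$, it follows that
$$\omega(I)\le5,\qquad\Phi(\emptyset)-\Phi(S)\le16|S|/m+2\varepsilon\quad\text{for all }S\subseteq U.\tag{3}$$
For $|S|>m/2$, the second inequality follows from the first. Finally, let
$$I_0=\{i\in I:\ w_i\ge1/(2k),\ 2j\rho\le|P_i|\le4j\rho\},\qquad\ell=\lceil4\rho(C+1)\ln m\rceil\lesssim1.$$

**Lemma 2.1.** *There are a constant $c_0>0$ and a choice of $x$ and $H$ such that $|P_i|\le\ell$ for all $i\in I$, and*
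$$\sum_{i\in I}\omega_i|P_i|^2=O(\rho^2),\qquad|I_0|=O(k/m),\qquad\omega(I_0)\ge c_0.$$

*Proof.* Choose $x$ and $H$ uniformly. Each $|P_i|$ is uniform on $\{0,\dots,n-1\}$. Given $|P_i|=a$, the probability that $i\in I$ is at most $e^{-a/(4\rho)}$. It is at least $e^{-8j}$ if $a\le4j\rho$.

The orders with $w_i\ge1/(2k)$ have total $w$-weight at least $1/2$, so $\mathrm E\,\omega(I_0)=\Omega(1)$. As $\omega(I_0)\le5$ always, the last assertion holds with probability bounded away from zero.

The bound on the lengths fails with probability at most $ke^{-\ell/(4\rho)}\le1/m$. The other two quantities have expectations $O(\rho^2)$ and $O(k/m)$. Markov's inequality, with large enough constants, completes the proof. ■

We fix these $x$ and $H$.

### 2.2 OVERLAPS OF PREFIXES

For $T\subseteq U$, let $d(T)$ be the weight of the prefixes in $I$ that contain $T$. Define $d_0(T)\le d(T)$ in the same way using $I_0$.

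**Lemma 2.2.** *For $r\in\{1,C\}$,*
$$\sum_{y\in U}\Bigg(\sum_{T\subseteq U\setminus\{y\},\ |T|=r}d(T\cup\{y\})^2\Bigg)^{1/2}\lesssim\varepsilon+m^{-r/2}.$$

*Proof.* Fix disjoint sets $V_0,\dots,V_r\subseteq U$, each of size $v=\lfloor m/(2r+2)\rfloor$. View $d$ as an array on $V_0\times\dots\times V_r$. Its mean $\bar d$ is at most $5(\ell/v)^{r+1}\lesssim m^{-r-1}$.

Take subsets $W_a\subseteq V_a$, and keep each element of $W_a$ independently with probability $\nu_a$. The expectation of $\Phi$ on the kept set is
$$\sum_{i\in I}\omega_i\prod_{a=0}^r(1-\nu_a)^{|P_i\cap W_a|}.$$
This polynomial has degree at most $\ell$ in each variable. Its mixed derivative $\partial_{\nu_0}\cdots\partial_{\nu_r}$ at zero is, up to sign, the sum of $d$ over the box $W_0\times\dots\times W_r$.

By (2), two boxes with the same side lengths give polynomials that differ by at most $2\varepsilon$ on $[0,1]^{r+1}$. Applying the Markov brothers' inequality in each variable, their box sums differ by at most $2\varepsilon(2\ell^2)^{r+1}\lesssim\varepsilon$. Averaging over the second box shows that every box sum of $d-\bar d$ is $\lesssim\varepsilon$ in absolute value.

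Signs on $V_0,\dots,V_r$ split the array into $2^{r+1}$ boxes. So the multilinear form with coefficients $d-\bar d$ is also $\lesssim\varepsilon$ on all sign vectors. Take random signs on $V_1,\dots,V_r$, and then the best signs on $V_0$. Bonami's inequality gives
$$\sum_{y\in V_0}\|d(y,\cdot)-\bar d\|_2\lesssim\varepsilon,$$
where the norm is Euclidean. Restoring $\bar d$ adds at most $v^{1+r/2}\bar d\lesssim m^{-r/2}$.

Now choose $V_0,\dots,V_r$ uniformly. Each entry $(y,T)$ of the full array is retained with the same probability, which is at least $(v/n)^{r+1}\gtrsim1$. The expression in the lemma is a norm of the array, so the result follows by convexity. ■

**Lemma 2.3.** *There is $I_1\subseteq I_0$ with $\omega(I_1)\ge c_0/2$ such that every item lies in at most $2km^{-1.99}$ prefixes of $I_1$. In the large case, in addition, every pair lies in at most $2km^{-2.1}$ of them, and every set of $C+1$ items lies in at most $2m^{0.05}$ of them.*

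*Proof.* Call $y$ *heavy* if $d_0(\{y\})\ge m^{-0.99}$. There are at most $5\ell m^{0.99}$ heavy items. Delete the prefixes that contain one. By (3), this removes weight at most $2\varepsilon+o(1)$.

In the large case, also delete the prefixes that contain an $(r+1)$-set with $d_0\ge\lambda$, for each of
$$(r,\lambda)=(1,\ m^{-1.1}),\qquad(r,\lambda)=(C,\ m^{1.05}/k).$$
An item that is not heavy lies in at most $\ell^rm^{-0.99}/\lambda$ such sets. By Cauchy–Schwarz and Lemma 2.2, the additional deleted weight is
$$\lesssim(m^{-0.99}/\lambda)^{1/2}(\varepsilon+m^{-r/2}).$$
Recall that $\varepsilon\lesssim m/\sqrt k\le m^{-0.1}$ and $m^{-C/2}\le m/\sqrt k$. The displayed bound is therefore $\lesssim m^{-0.045}$ for the first choice and $\lesssim m^{-0.02}$ for the second.

For small $\varepsilon_0$, weight at least $c_0/2$ remains. Since $\omega_i\ge m/(2k)$ on $I_0$, the three thresholds on $d_0$ give the stated counts. ■

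### 2.3 SIGN ITEMS AND CANDIDATES

Given disjoint *parts* $Z_1,\dots,Z_j\subseteq U$ with union $Z$, call a prefix *nice* if it belongs to $I_1$ and has exactly one item in each part.

**Lemma 2.4.** *There are constants $c_1>0$ and $M\ge1$, parts with $|Z|\le m/4$, and a set $Y^*\subseteq U\setminus Z$ with $|Y^*|\ge c_1n$ such that the following holds. Each $y\in Y^*$ lies in at most $D=Mk/m^2$ nice prefixes, and these have total weight at least $c_1/m$.*

*Proof.* Let $\nu=1/(8j\rho)$. Assign the items of $U$ independently, each joining a given part with probability $\nu$. Then $|Z|\le m/4$ with probability $1-o(1)$. Each prefix of $I_1$ is nice with probability at least
$$(j\rho\nu)^j(1-j\nu)^{4j\rho}\ge(8e)^{-j}.$$
We can thus fix parts with $|Z|\le m/4$ for which the nice prefixes have weight at least a constant $c'>0$. Each nice prefix has at least $\rho$ items outside $Z$. Writing $e(y)$ for the weight of the nice prefixes containing $y$, we get $\sum_{y\in U\setminus Z}e(y)\ge c'\rho$.

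For any $W\subseteq U$, keep each of its items with probability $\nu$. The kept set meets a prefix of $I_0$ with probability at least $\nu|P_i\cap W|/2$. Hence (3) gives
$$\sum_{y\in W}e(y)\le32|W|/m+32j\rho\varepsilon.\tag{4}$$

Put $c_1=c'/128$. The items with $e(y)<c_1/m$ contribute at most $c'\rho/4$ to the sum. At most $4j\rho|I_0|/D=O(n/M)$ items lie in more than $D$ nice prefixes. By (4), these also contribute at most $c'\rho/4$, if $M$ is large and $\varepsilon_0$ is small. The remaining items form $Y^*$ and contribute at least $c'\rho/2$. Another use of (4) gives $|Y^*|\ge c_1n$. ■

## 3 AN UNBALANCED PATTERN

In this section we construct a random pattern and prove Theorem 1.2. A test statistic is at most $\varepsilon$ (Lemma 3.2), and we bound it from below one prefix at a time (Lemma 3.6).

Let $\tau\le1/4$ be a small positive constant, and put
$$q=\lfloor\tau m\rfloor,\qquad R=\lfloor|Y^*|/q\rfloor,\qquad\theta=D^{-1/2},\qquad t=\sqrt{\ln(2\rho)/8}.$$
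For small $\tau$ we have $R\ge c_1\rho/(2\tau)\ge16\rho$. Also $R\lesssim1$ and $\theta t\le1$.

Fix $Y\subseteq Y^*$ of size $qR$. For $y\in Y$, define a family of at most $D$ distinct sets and a *score*:
$$\mathcal S_y=\{P_i\cap Z:\ P_i\text{ nice},\ y\in P_i\},\qquad u_y(s)=\theta\sum_{S\in\mathcal S_y}\chi_S(s),\qquad s\in\{\pm1\}^Z.$$

We will split $Y$ into $q$ *groups* of size $R$. For $i\in I$, let $\Gamma_i$ be the set of $y\in Y$ such that $y\in P_i$ or some member of $\mathcal S_y$ is contained in $P_i$. Call $i$ *clean* if no group has two elements of $\Gamma_i$.

**Lemma 3.1.** *The groups can be chosen so that the prefixes that are not clean have total weight $\lesssim m^{-1/2}$.*

*Proof.* A prefix has at most $\ell^j$ subsets of size $j$. By Lemma 2.3, each of them lies in at most $2m^{0.21}$ nice prefixes, in either case. Each nice prefix has at most $\ell$ items, so $|\Gamma_i|\lesssim m^{0.21}$. Under a uniform grouping, $i$ fails to be clean with probability at most $|\Gamma_i|^2/q\lesssim m^{-0.58}$. Now use $\omega(I)\le5$. ■

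Fix such groups. For $y$ in a group $g$, let
$$p_y(s)=\frac{\exp(\beta_y-tu_y(s))}{\sum_{y'\in g}\exp(\beta_{y'}-tu_{y'}(s))},$$
with constants $\beta_y$ chosen so that $\mathrm E\,p_y=1/R$ for every $y$. To find them, consider
$$\mathrm E\ln\sum_{y\in g}e^{\beta_y-tu_y}-\frac1R\sum_{y\in g}\beta_y.$$
This function is invariant under a common shift of the $\beta_y$, and tends to infinity with $\|\beta\|$ on $\sum\beta_y=0$. It therefore has a minimum. The vanishing of its gradient there is the required condition.

**Algorithm 1** Random Test Pattern

1. Draw $s\in\{\pm1\}^Z$ uniformly.
2. Independently from each group, draw one item $y$ with probability $p_y(s)$. Let $X$ be the set of drawn items.
3. Draw $\sigma\in\{\pm1\}^j$ uniformly. Obtain $s'$ from $s$ by multiplying the signs in each part $Z_a$ by $\sigma_a$.
4. Let $Z^-=\{z\in Z:s'_z=-1\}$, and return $\{x\}\cup H\cup Z^-\cup X$.

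Our test statistic is $\Psi=\mathrm E[\sigma_1\cdots\sigma_j\,\Phi(Z^-\cup X)]$. Call $S\subseteq Z$ *odd* if it has an odd number of items in every part, and put
$$\xi_i=2^{-|P_i\cap Z|}\sum_{S\subseteq P_i\cap Z,\ S\text{ odd}}\chi_S,\qquad F_i=\prod_g\Big(1-\sum_{y\in g\cap P_i}p_y\Big).$$

**Lemma 3.2.** *We have $\Psi=\sum_{i\in I}\omega_i\,\mathrm E[\xi_iF_i]$ and $|\Psi|\le\varepsilon$.*

*Proof.* Given $s$, the set $X$ avoids $P_i$ with probability $F_i(s)$. Also,
$$\mathbb 1(P_i\cap Z^-=\emptyset)=2^{-|P_i\cap Z|}\sum_{S\subseteq P_i\cap Z}\chi_S(s').$$
Multiplying by $\sigma_1\cdots\sigma_j$ and averaging over $\sigma$ leaves $\xi_i(s)$. This proves the identity.

Next, $|Z^-\cup X|=|Z^-|+q\le m/2$, and $s'$ is independent of $\sigma$. So $\mathrm E[\sigma_1\cdots\sigma_j\,G(|Z^-|+q)]=0$, and (2) gives the bound. ■

### 3.1 FOURIER COEFFICIENTS

Call $F(s)=f\big((u_y(s))_{y\in\Lambda}\big)$ *tame* if $|\Lambda|\lesssim1$, $f$ is smooth, and all partial derivatives of $f$ of order at most $j+1$ are $\lesssim1$ in absolute value. Each $p_y$ is tame, with $\Lambda$ its group. Each $F_i$ is tame, with $\Lambda$ the union of the groups that meet $P_i$.

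**Lemma 3.3.** *In the large case, if $F$ is tame and $S\subseteq Z$ meets every part, then*
$$\Bigg|\hat F(S)-\theta\sum_{y\in\Lambda:\ S\in\mathcal S_y}\mathrm E\big[\partial_yf(u(s))\big]\Bigg|\lesssim\theta m^{-1/40}.$$

*Proof.* If $|S|=j$, let $S'=S$. Otherwise, let $S'\subseteq S$ have $j+1$ elements and meet every part. Regard the scores as multilinear polynomials on $[-1,1]^Z$. Obtain $\tilde s$ from $s$ by replacing the coordinates in $S'$ by independent uniform points of $[-1,1]$. The fundamental theorem of calculus gives
$$\hat F(S)=\mathrm E\big[\chi_{S\setminus S'}(s)\,\partial_{S'}F(\tilde s)\big].$$
By the chain rule, $\partial_{S'}F$ is the sum, over partitions $\{A_1,\dots,A_b\}$ of $S'$ and over $y_1,\dots,y_b\in\Lambda$, of
$$(\partial_{y_1}\cdots\partial_{y_b}f)(u)\prod_{a=1}^b\partial_{A_a}u_{y_a}.\tag{5}$$
The number of terms is $\lesssim1$.

Condition on the absolute values of the coordinates of $\tilde s$ and apply Bonami's inequality. This gives
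$$\|\partial_Au_y(\tilde s)\|_{j+1}=O\Big(\theta\,\big|\{T\in\mathcal S_y:A\subseteq T\}\big|^{1/2}\Big).$$
The sets counted here come from distinct nice prefixes containing $A\cup\{y\}$. By Lemma 2.3 and $\theta^2\le m^2/k$,
$$\|\partial_Au_y(\tilde s)\|_{j+1}=\begin{cases}O(m^{-0.05})&\text{if }|A|\ge1,\\ O(\theta m^{0.025})&\text{if }|A|\ge C.\end{cases}\tag{6}$$

We bound the mean absolute value of (5) by Hölder's inequality, in three cases.

- If $b\ge2$ and some block has at least $C$ elements, it is $\lesssim\theta m^{0.025-0.05}=\theta m^{-1/40}$.
- If all blocks have fewer than $C$ elements, then $b\ge j/C=10C$. The bound is $\lesssim m^{-C/2}\lesssim\theta/m$.
- If $b=1$, the term vanishes when $|S'|=j+1$, because the scores have degree $j$. When $S'=S$ has $j$ elements, it equals $\theta\,\mathbb 1(S\in\mathcal S_y)\,\partial_yf(u(\tilde s))$.

It remains to replace $\tilde s$ by $s$ in the last expression. Change the $j$ coordinates one at a time. The proof of (6) applies to each intermediate vector, so every score changes by $O(m^{-0.05})$ in mean absolute value. By tameness, the resulting error is $\lesssim\theta m^{-0.05}$. ■

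### 3.2 THE DRAWN ITEMS

We need two properties of $X$: it stays random when $s$ is known, and it seldom hits a prefix twice. Put
$$a_y=\mathrm E[p_y(1-p_y)],\qquad b_{i,y}=\Pr\big(y\in X\text{ and }|X\cap P_i|\ge2\big).$$

**Lemma 3.4.** *Every group $g$ satisfies $\sum_{y\in g}a_y\ge1/2$.*

*Proof.* We first show that
$$-t\sum_{y\in g}\mathrm E[p_yu_y]\le t^2+o(1).\tag{7}$$
Let $S\in\mathcal S_y$.

- In the small case, $S=\{z\}$. Changing $s_z$ from $+1$ to $-1$ multiplies the numerator of $p_y$ by $e^{2\theta t}$ and does not decrease the denominator. Hence $-\hat p_y(S)\le\tanh(\theta t)\,\mathrm E\,p_y\le\theta t/R$.
- In the large case, the derivative of $-p_y$ in $u_y$ is at most $tp_y$, and its derivatives in the other scores of the group are negative. By Lemma 3.3, $-\hat p_y(S)\le\theta t/R$ up to an error $\lesssim\theta m^{-1/40}$.

Multiply by $t\theta$ and sum over the at most $RD$ pairs $(y,S)$. Since $\theta^2D=1$, this gives (7).

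The entropy of the distribution $(p_y)_{y\in g}$ is
$$\mathcal H=\ln\sum_ye^{\beta_y-tu_y}-\sum_yp_y\beta_y+t\sum_yp_yu_y.$$
By the AM–GM inequality and $\mathrm E\,u_y=0$, the first term has mean at least $\ln R+\frac1R\sum_y\beta_y$. The mean of $\sum_yp_y\beta_y$ is $\frac1R\sum_y\beta_y$. Therefore
$$\mathrm E\,\mathcal H\ge\ln R-t^2-o(1)\ge\tfrac34\ln R.$$
On the other hand,
$$\mathcal H\le\ln2+(1-\max_yp_y)\ln R\le\ln2+\Big(1-\sum_yp_y^2\Big)\ln R.$$
Taking expectations and using $R\ge16$ proves the lemma. ■

**Lemma 3.5.** *With a constant independent of $\tau$,*
$$\sum_{i\in I}\omega_i\sum_{y\in P_i\cap Y}b_{i,y}\le O(\tau^2)+4\varepsilon.$$

*Proof.* Let $\mu_i=\mathrm E|X\cap P_i|=|P_i\cap Y|/R$. Every integer $a\ge0$ satisfies $a\,\mathbb 1(a\ge2)\le2(a-\mathbb 1(a\ge1))$. So the sum in question is at most
$$2\Big(\sum_i\omega_i\mu_i-\Phi(\emptyset)+\mathrm E\,\Phi(X)\Big).$$
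Let $X^\circ$ contain one independent uniform item from each group. It meets $P_i$ with probability at least $1-e^{-\mu_i}\ge\mu_i-\mu_i^2/2$. By (2), $\mathrm E\,\Phi(X)\le\mathrm E\,\Phi(X^\circ)+2\varepsilon$. The sum is thus at most $\sum_i\omega_i\mu_i^2+4\varepsilon$. Now apply Lemma 2.1 and $R\ge c_1\rho/(2\tau)$. ■

### 3.3 CORRELATION

**Lemma 3.6.** *Every clean $i$ satisfies $\mathrm E[\xi_iF_i]\ge-o(\theta)$. If $P_i$ is also nice, then*
$$\mathrm E[\xi_iF_i]\ge2^{-j}e^{-4}\,\theta t\sum_{y\in P_i\cap Y}(a_y-15b_{i,y})-o(\theta).$$
*These errors are uniform in $i$. The prefixes that are not clean contribute $o(\theta)$ to $\Psi$ in absolute value.*

*Proof.* Let $i$ be clean. The items of $P_i\cap Y$ lie in different groups, so $F_i=\prod_{y\in P_i\cap Y}(1-p_y)$. For such an item $y$, let $\Pi_y$ be this product with the factor of $y$ omitted, and put $Q_y=p_y(1-p_y)\Pi_y$. The derivative of $F_i$ in $u_y$ is $tQ_y\ge0$. Moreover,
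$$Q_y\ge p_y(1-p_y)-p_y(1-\Pi_y),\qquad\mathrm E[p_y(1-\Pi_y)]=b_{i,y}.\tag{8}$$
We also use the following consequence of cleanliness: if the group of $y$ meets $P_i$ and a member of $\mathcal S_y$ lies inside $P_i$, then $y\in P_i$.

*The large case.* Apply Lemma 3.3 to each odd $S\subseteq P_i\cap Z$. By the consequence just stated, every main term has the form $\theta t\,\mathrm E\,Q_y\ge0$. The coefficients of $\xi_i$ are nonnegative and sum to at most one, so the total error is $o(\theta)$.

If $P_i$ is nice, then $\xi_i=2^{-j}\chi_{P_i\cap Z}$, and $P_i\cap Z\in\mathcal S_y$ for every $y\in P_i\cap Y$. The main term is $2^{-j}\theta t\sum_y\mathrm E\,Q_y$. By (8), $\mathrm E\,Q_y\ge\max\{0,a_y-b_{i,y}\}$, which gives the claimed bound.

For $i$ not clean, Lemma 3.3 gives $|\mathrm E[\xi_iF_i]|\lesssim\theta$, and Lemma 3.1 applies.

*The small case.* Here $2\xi_i$ is the indicator that all signs on $P_i\cap Z$ are $+1$, minus the indicator that all are $-1$. If $i$ is clean and $z\in P_i\cap Z$, then in a group meeting $P_i$ only the item of $P_i$ can have a score depending on $s_z$. Thus every factor of $F_i$ is nondecreasing in $s_z$, and $\mathrm E[\xi_iF_i]\ge0$.

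Let $P_i$ also be nice, with $P_i\cap Z=\{z\}$. Then $\xi_i=s_z/2$, and $\partial F_i/\partial s_z=\theta t\sum_yQ_y$. As $s_z$ runs through $[-1,1]$, the product $\Pi_y$ does not decrease, and $p_y(1-p_y)$ varies by a factor of at most $e^{2\theta t}\le e^2$. Hence
$$\mathrm E[\xi_iF_i]\ge\tfrac12e^{-2}\theta t\sum_y\mathrm E[Q_y\mid s_z=-1]\ge\tfrac12e^{-2}\theta t\sum_y\big(e^{-2}a_y-2b_{i,y}\big),$$
where the last step uses (8). As $2e^2<15$, this is the claimed bound.

Finally, $|\xi_iF_i|\le1$ for every $i$. The prefixes that are not clean thus contribute $\lesssim m^{-1/2}$, while $\theta=\Omega(m^{-0.1})$. ■

*Proof of Theorem 1.2.* By Lemmas 2.4 and 3.4,
$$\sum_{P_i\text{ nice}}\omega_i\sum_{y\in P_i\cap Y}a_y\ \ge\ \frac{c_1}m\cdot\frac q2.$$
By Lemma 3.1, dropping the prefixes that are not clean changes this sum by $o(1)$. Combining Lemmas 3.2, 3.5 and 3.6 gives
$$\varepsilon\ge\Psi\ge2^{-j}e^{-4}\,\theta t\Big(\frac{c_1\tau}2-O(\tau^2)-60\varepsilon-o(1)\Big)-o(\theta).$$
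Choose $\tau$, and then $\varepsilon_0$, so small that the bracket is at least $c_1\tau/4$. Since $t$ is bounded away from zero, $\varepsilon=\Omega(\theta t)$. This is (1). ■

*Proof of Corollary 1.3.* In such a family, shares for sets of size between $m/4$ and $m$ deviate by at most $4\varepsilon/m$. If its size $k$ exceeds $m^{2C+3}$, the lower bound already holds. Otherwise, Theorem 1.2 gives $4\varepsilon\ge c\min\{1,m\sqrt{L/k}\}$, where $L\ge\ln(2n/m)/C$. Taking $\varepsilon_1<c/4$ proves the lower bound.

For the upper bound, follow [Broder et al., 2000] and draw $k$ independent uniform orders. There are at most $m(en/m)^m$ conditions, and each fails with probability at most $2e^{-\varepsilon^2k/(3m)}$. ■

## 4 CONSEQUENCES FOR DENSIFICATION

In this section we prove Theorem 1.1.

### 4.1 LOWER BOUND

When $m$ is well above $\sqrt k$, the deviation we seek exceeds the average load. This range needs only a short argument, which refines the idea in [Broder et al., 2000] of avoiding the short prefixes of an item. Let $T=\lfloor\sqrt{(\delta/2)(k-1)\log_2k}\rfloor$.

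**Lemma 4.1.** *If $k$ is large and $m\le k^{1-\delta}$, every consistent densification has a pattern of size $m$ in which some load is at least $T/4$.*

*Proof.* Some bin $x$ is among the first $T$ elements of at least $T$ orders. Take $T$ of these prefixes of $x$, and select each independently with probability $1/2$.

A bin $y\ne x$ that lies in $n_y$ of the $T$ prefixes is left uncovered with probability $2^{-n_y}$, and $\sum_yn_y\le T^2$. By convexity, the expected number of uncovered bins other than $x$ is at least
$$(k-1)2^{-T^2/(k-1)}\ge(k-1)k^{-\delta/2}\ge m+1.$$
Outcomes with fewer than $T/4$ selected prefixes contribute at most $ke^{-T/8}<1$. So some outcome selects at least $T/4$ prefixes and leaves at least $m$ bins uncovered. Let $N$ consist of $x$ and $m-1$ of these bins. ■

If $k/m\le T/8$, Lemma 4.1 gives a deviation of at least $T/8$. Otherwise, apply Theorem 1.2 with $n=k$, uniform weights and $C=\lceil1/\delta\rceil$. As $L\ge\delta\ln k$, some load deviates by at least $c\min\{T/8,\sqrt{\delta k\ln k}\}$. This proves part 1 of Theorem 1.1.

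### 4.2 UPPER BOUND

The routine of [Mai et al., 2019] works in rounds. In round $\alpha$, each bin $y$ has an independent uniform value $h_\alpha(y)\in(0,k]$ and points at bin $\lceil h_\alpha(y)\rceil$. A bin that is still unfilled considers the bin of smallest value that points at it, and copies from that bin if it is in $N$. The routine is consistent by the proof of their Lemma 3.2.

We use standard facts on negative association (NA) [Dubhashi and Ranjan, 1998]. Independent NA families together form an NA family, and negating a whole family preserves NA. Nonincreasing functions of disjoint subfamilies are NA. A sum of NA indicators with mean at most $\mu$ deviates from its mean by $\Delta$ or more with probability at most $2e^{-\Delta^2/(2\mu+\Delta)}$.

**Lemma 4.2.** *For this routine, a fixed pattern $N$ of size $m$, and $x\in N$,*
$$\Pr\big(|\operatorname{load}(x,N)-k/m|\ge\Delta\big)\le2\exp\left(-\frac{\Delta^2}{2k/m+\Delta}\right).$$

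*Proof.* Condition on all hash values of the bins outside $N$. For $y\in N$ and $i\notin N$, let $\eta_{\alpha,y,i}=i+1-h_\alpha(y)$ if, in round $\alpha$, bin $y$ points at $i$ and beats all bins outside $N$ that point at $i$. Otherwise, let $\eta_{\alpha,y,i}=0$.

For fixed $(\alpha,y)$, at most one of these nonnegative variables is nonzero. They are therefore NA: two nondecreasing functions of disjoint subfamilies that vanish at zero are nonnegative and have product zero. The families for different $(\alpha,y)$ are independent.

Bin $i$ copies from the $y$ with the largest $\eta_{\alpha,y,i}$ in the first round in which one is positive. Negate all variables with $y=x$. The indicator that $i$ copies from $x$ is then a nonincreasing function of the variables with index $i$. So these indicators are NA, first for any finite number of rounds and then in the limit. By symmetry each has mean $1/m$, and the load has mean $1+(k-m)/m=k/m$. ■

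Put $m_1=\lfloor\sqrt{k/\ln k}\rfloor$ and $\Delta=8\sqrt{k\ln k}$. For $m\le m_1$ we have $\Delta\le8k/m$, so the probability in Lemma 4.2 is at most $2k^{-6m}$. There are at most $k^m$ pairs $(x,N)$ with $|N|=m$. Thus, with probability at least $1-1/k$, all patterns of size at most $m_1$ have deviations at most $\Delta$.

On this event, let $|N|>m_1$. By consistency, the load of $x$ in $N$ is at most its load in a subset of size $m_1$ that contains it. Hence both $\operatorname{load}(x,N)$ and $k/|N|$ lie between $0$ and $k/m_1+\Delta\le10\sqrt{k\ln k}$. This proves part 2 of Theorem 1.1.

## 5 DISCUSSION

The worst-case balance of the routine of [Mai et al., 2019] can be improved by at most a constant factor, however much time a consistent routine is allowed. Our patterns are chosen with knowledge of the routine. The result therefore does not bound the variance averaged over the permutation of OPH.

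The constant in Theorem 1.2 deteriorates quickly as $C$ grows, because the proof uses prefixes that meet $10C^2$ parts. We leave open the exact order of the imbalance for patterns of size $k^{o(1)}$, and the exact family size when $n$ is superpolynomial in $m$. Some lower limit on $\varepsilon$ in Corollary 1.3 is unavoidable, since exactly min-wise independent families of size at most $4^n$ exist [Broder et al., 2000]. Finally, both matching upper bounds are random, and it would be interesting to attain them explicitly.

## References

[Alon et al., 2007] Alon, N., Itoh, T., and Nagatani, T. (2007). On $(\varepsilon,k)$-min-wise independent permutations. *Random Structures & Algorithms*, 31(3).

[Broder, 1997] Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

[Broder et al., 2000] Broder, A. Z., Charikar, M., Frieze, A. M., and Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3).

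[Chen et al., 2026] Chen, X., Huang, S., Li, X., and Wang, H. (2026). Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157.

[Dubhashi and Ranjan, 1998] Dubhashi, D. and Ranjan, D. (1998). Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2).

[Erdős and Spencer, 1972] Erdős, P. and Spencer, J. (1972). Imbalances in $k$-colorations. *Networks*, 1.

[Jia et al., 2021] Jia, P., Wang, P., Zhao, J., Zhang, S., Qi, Y., Hu, M., Deng, C., and Guan, X. (2021). Bidirectionally densifying LSH sketches with empty bins. In *SIGMOD*.

[Li and Li, 2021] Li, X. and Li, P. (2021). C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544.

[Li et al., 2012] Li, P., Owen, A., and Zhang, C.-H. (2012). One permutation hashing. In *NIPS*.

[Li et al., 2019] Li, P., Li, X., and Zhang, C.-H. (2019). Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. In *NeurIPS*.

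[Linial and Nisan, 1990] Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10(4).

[Littlewood, 1930] Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1.

[Mai et al., 2019] Mai, T., Rao, A., Kapilevich, M., Rossi, R., Abbasi-Yadkori, Y., and Sinha, R. (2019). On densification for minwise hashing. In *UAI*.

[O'Donnell, 2014] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[Pătraşcu and Thorup, 2016] Pătraşcu, M. and Thorup, M. (2016). On the $k$-independence required by linear probing and minwise independence. *ACM Transactions on Algorithms*, 12(1).

[Radhakrishnan and Ta-Shma, 2000] Radhakrishnan, J. and Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 13(1).

[Shrivastava, 2017] Shrivastava, A. (2017). Optimal densification for fast and accurate minwise hashing. In *ICML*.

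[Shrivastava and Li, 2014a] Shrivastava, A. and Li, P. (2014a). Densifying one permutation hashing via rotation for fast near neighbor search. In *ICML*.

[Shrivastava and Li, 2014b] Shrivastava, A. and Li, P. (2014b). Improved densification of one permutation hashing. In *UAI*.
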